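# MODERATE AND LARGE DEVIATIONS IN SUBSAMPLING FOR GENERAL STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertail, Gamst and Politis (2001) asked how accurately subsampling reproduces the tail of a sampling distribution, and studied the sample mean. We treat an arbitrary statistic of i.i.d. data, using all subsamples of size $b$ from $n$ observations. For $n$ above a constant multiple of $b\ln b$, we bound the correctly centered subsampling tail from both sides, however small the true tail probability $p$ may be. The two bounds involve one deterministic function, at two scales whose ratio is of order $\ln b$. When $b$ is a power of $n$, this gives a necessary and sufficient condition for logarithmic consistency over a range of exponents. It does the same for relative consistency when $\ln(1/p)=b^{o(1)}$. If a fixed number $k$ of observations in each subsample may be changed, then no probability $p\gg(b/n)^{k+1}$ is asymptotically underestimated. As an application, subsampling inherits the moderate deviation rate of statistics that are insensitive to a few observations, with a block version for $m$-dependent data.

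## 1. INTRODUCTION

Let $\underline X_n=(X_1,\dots,X_n)$ be i.i.d. with law $P$ on a measurable space $\mathcal X$. Let $T_n$ be a real statistic estimating a parameter $\theta$ at rate $\tau_n$, and put
$$K_n(x,P)=P\{\tau_n(T_n-\theta)\le x\}.$$
For $b\le n$ and a function $f$ on $\mathcal X^b$, let $U_n(f)$ be the average of $f(X_{i_1},\dots,X_{i_b})$ over all $b$-tuples of distinct indices. The subsampling distribution of Politis and Romano [14] is
$$K_b(x,\underline X_n)=U_n\big(1\{\tau_b(T_b(\cdot)-T_n)\le x\}\big).\tag{1.1}$$
We write $\tilde K_b(x,\underline X_n)$ for its version centered at $\theta$ instead of $T_n$.

The appeal of (1.1) is that its consistency needs little more than a limit law for the statistic. Bertail, Gamst and Politis [3] asked how well it performs in the tail. We seek an answer that assumes equally little about the statistic.

Fix $x$, and let $H$ be the indicator of $\{\tau_b(T_b-\theta)>x\}$, averaged over the orderings of its $b$ arguments. Then
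$$1-\tilde K_b(x,\underline X_n)=U_n(H),\qquad 1-K_b(x,P)=EH\equiv p .$$
Hoeffding's variance bound [7] gives
$$U_n(H)=p+O_P\big(\sqrt{pb/n}\big),\tag{1.2}$$
and Lemma 2.1 of [3] is the same bound for consecutive blocks of an $m$-dependent sequence. The error is small relative to $p$ only if $p\gg b/n$. The uniform bounds of Romano and Shaikh [15] concern absolute error. Deeper results exist for resampled means and related smooth statistics; see Hall [6] and Jing [9]. Huang, Lam and Liu [8] contrast light and heavy tails when the tail of a sum is estimated from the empirical distribution. We know of no earlier description of the subsampling tail of a general statistic below the level $b/n$.

Such a description must distinguish between events. An event that needs one very rare observation is missed by every subsample. An equally unlikely event made of ordinary observations may be found in many of them.

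To make this precise, for $S\subset\{1,\dots,b\}$ let $f_S$ be obtained from $f$ by integrating out the coordinates outside $S$. Call $f\ge0$ *$r$-spread* if
$$f_S\le r^{|S|}Ef\quad\text{a.s., for every }S.$$
This is the product-space form of the spread condition of [17], [5], and it is a globalness condition in the sense of [11]. Define
$$p(r)=\max\{Ef:\ 0\le f\le H,\ f\text{ is }r\text{-spread}\}.\tag{1.3}$$
The admissible set is convex, permutation invariant and weakly compact in $L^2$, so the maximum is attained by a symmetric $f$. Clearly $p(r)$ is nondecreasing in $r$ and at most $p$.

We show that $p(r)$, with $r$ near $n/b$, is what subsampling estimates. Given $\delta\in(0,1)$, there are constants $c,C$ depending only on $\delta$ such that, with probability at least $1-2\delta$,
$$(1-\delta)\,p\Big(\frac{cn}{b\ln(2+b)}\Big)^{1+1/\ln(2+b)}\ \le\ 1-\tilde K_b(x,\underline X_n)\ \le\ C\,p\Big(\frac{Cn}{b}\Big),\tag{1.4}$$
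provided $cn\ge2b\ln(2+b)$. There is no condition on $P$, on the statistic or on $x$.

Section 2 proves (1.4) and a sharper lower bound. Section 3 derives criteria for consistency, and then returns to the comparison of (1.1) with $K_n(x,P)$. All results concern the average over all subsamples; we do not discuss its computation.

## 2. MODERATE AND LARGE DEVIATIONS FOR GENERAL STATISTICS

In this section $H:\mathcal X^b\to[0,1]$ is any symmetric measurable function, and $X=(X_1,\dots,X_b)$. The Hoeffding components of $f$ are $f^{=R}=\sum_{S\subset R}(-1)^{|R\setminus S|}f_S$. For $\rho\ge0$ put
$$\Gamma_\rho(f)=\sum_R\rho^{|R|}E(f^{=R})^2.$$
If $\rho\le1$, then
$$\Gamma_\rho(f)=Ef(X)f(X'),\tag{2.1}$$
where, independently for each $i$, $X_i'$ equals $X_i$ with probability $\rho$ and is otherwise a new draw from $P$.

For $r\ge2$ and real $\ell\ge0$, let $\mathcal F(r,\ell)$ be the class of bounded measurable $q\ge0$ such that
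$$q_S\le r^{\min(|S|,\ell)}\quad\text{a.s., for every }S.$$
In particular $Eq\le1$ and $q\le r^\ell$ a.s. The first lemma says that such a function behaves much as if it had only $\ell$ arguments.

**Lemma 2.1.** *There is an absolute constant $c_0\in(0,1)$ such that, if $q\in\mathcal F(r,\ell)$ and $0<\rho r\le c_0$, then*
$$\Gamma_\rho(q)\le e^{24\rho r\ell}.\tag{2.2}$$
*Moreover, let $s=1/\ln(2r)$, and let $\mathbf S$ be independent of $X$ and contain each index independently with probability $\rho$. Then*
$$E\,q_{\mathbf S}^{\,2+s}\le e^{3000\rho r\ell}.\tag{2.3}$$

*Proof.* Let $\nu\ge2$ and $t>0$. For $a,z$ in a real Hilbert space,
$$\|a+z\|^\nu\le\|a\|^\nu+\nu\|a\|^{\nu-2}\langle a,z\rangle+\tfrac{\nu^2}{2}e^{\nu t}\|a\|^{\nu-2}\|z\|^2+(1+1/t)^\nu\|z\|^\nu .$$
If $\|z\|\le t\|a\|$, this follows from Taylor's formula. Otherwise the last term dominates the left side, and the first three terms have a nonnegative sum.

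Take $z=\xi Y$, where $Y$ is centered and $\xi\in[0,1]$ is independent of $Y$. Taking expectations and using the convexity of $u\mapsto u^{\nu/2}$ gives
$$E\|a+\xi Y\|^\nu\le\big(\|a\|^2+\sigma E\|Y\|^2\big)^{\nu/2}+\lambda E\|Y\|^\nu,\tag{2.4}$$
where $\sigma=\nu e^{\nu t}E\xi^2$ and $\lambda=(1+1/t)^\nu E\xi^\nu$.

Let $\xi_1,\dots,\xi_b$ be independent copies of $\xi$, independent of $X$. For bounded $f$ put
$$f^\xi=\sum_R\Big(\prod_{i\in R}\xi_i\Big)f^{=R},\qquad Q_S(f)=\sum_{R\supset S}\sigma^{|R\setminus S|}E\big[(f^{=R})^2\mid X_S\big].$$
We claim that
$$E|f^\xi|^\nu\le\sum_S\lambda^{|S|}E\,Q_S(f)^{\nu/2}.\tag{2.5}$$
This is trivial for $b=0$, and we proceed by induction. Let $E_b$ integrate out $X_b$. Fix $(\xi_b,X_b)$ and apply the induction hypothesis to
$$g=E_bf+\xi_b(f-E_bf)(\cdot,X_b).$$
For $S\subset\{1,\dots,b-1\}$ and fixed $X_S$, the quantity $Q_S(g)^{1/2}$ is a Hilbert seminorm of $g$. By (2.4), the mean of $Q_S(g)^{\nu/2}$ over $(\xi_b,X_b)$ is at most
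$$Q_S(f)^{\nu/2}+\lambda E_b\,Q_{S\cup\{b\}}(f)^{\nu/2}.$$
This proves (2.5).

Let $G(\rho)=\sup\{\Gamma_\rho(q):q\in\mathcal F(r,\ell)\}$. This function is finite, nondecreasing and at least 1. For $q\in\mathcal F(r,\ell)$ and fixed $X_S$, the quantity $Q_S(q)$ is $\Gamma_\sigma$ of the function
$$\sum_{R\supset S}q^{=R}=\sum_{S'\subset S}(-1)^{|S\setminus S'|}q_{S'\cup S^c}$$
of the remaining coordinates. For almost every $X_S$, each $r^{-|S'|}q_{S'\cup S^c}$ belongs to $\mathcal F(r,\ell)$ as a function of those coordinates. The triangle inequality for $\Gamma_\sigma^{1/2}$ therefore gives
$$Q_S(q)\le(1+r)^{2|S|}G(\sigma).$$
Also $\sum_S\mu^{|S|}EQ_S(q)=\Gamma_{\sigma+\mu}(q)$ for every $\mu\ge0$. Inserting these two facts into (2.5), we obtain
$$E|q^\xi|^\nu\le G\big(\sigma+\lambda(1+r)^{\nu-2}\big)^{\nu/2}.\tag{2.6}$$

To prove (2.2), put $\varepsilon=\rho r$ and choose
$$\xi\equiv\rho,\qquad t=6\varepsilon,\qquad \nu=\frac{\ln r}{12\varepsilon}.$$
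If $\varepsilon$ is below an absolute constant, then $\varepsilon\le1/6$, $\nu\ge2$ and $2^{-\nu}\le\varepsilon$. Hence
$$\sigma=\frac{\rho\ln r}{12\sqrt r}\le\frac\rho2,\qquad \lambda(1+r)^{\nu-2}=\frac{\big((\varepsilon+\frac16)(1+\frac1r)\big)^\nu}{(1+r)^2}\le\frac{2^{-\nu}}{r^2}\le\frac\rho2 .$$
By Hölder's inequality and (2.6),
$$\Gamma_\rho(q)=E\,qq^\xi\le\|q\|_{\nu/(\nu-1)}\,\|q^\xi\|_\nu\le r^{\ell/\nu}G(\rho)^{1/2}.$$
Taking the supremum over $q$ gives $G(\rho)\le r^{2\ell/\nu}=e^{24\varepsilon\ell}$.

To prove (2.3), let $\xi$ be Bernoulli with mean $\rho$, so that $q^\xi=q_{\mathbf S}$. Take $t=1$ and $\nu=2+s\le3$. The argument of $G$ in (2.6) is then at most $(3e^3+8e)\rho\le83\rho$. After decreasing $c_0$, the first part gives $G(83\rho)^{3/2}\le e^{3000\rho r\ell}$. □

*Remark 1.* Tensorized inequalities like (2.5) come from the theory of global hypercontractivity of Keevash, Lifshitz, Long and Minzer [10] and Keller, Lifshitz and Marcus [11]. The closest earlier statement to (2.2) that we know is Theorem 1.5 of [11]. It bounds the Hoeffding components of an $r$-spread indicator of mean $p$ in terms of $r^2\ln(1/p)$. We need linear dependence on $r$ for the two scales in (1.4) to be close.

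Whenever $r\ge2$ and $p(r)>0$, write
$$\ell(r)=\min\Big\{b,\ \frac{\ln(1/p(r))}{\ln r}\Big\}.$$

**Theorem 2.2.** (a) *If $r\ge2$, $rb/n\le c_0$ and $p(r)>0$, then for every $\delta\in(0,1)$,*
$$P\{U_n(H)<(1-\delta)p(r)\}\le\delta^{-2}\big(e^{24r\ell(r)b/n}-1\big).$$
(b) *If $r\ge en/b$, then for every $t>0$,*
$$E\min\{U_n(H),t\}\le p(r)+t\,\frac{en}{br}.$$

*Proof.* (a) Let $f$ be a symmetric maximizer in (1.3), and put $q=f/p(r)$. Then $q\in\mathcal F(r,\ell(r))$ and $U_n(H)\ge p(r)U_n(q)$. We have $EU_n(q)=1$, and Hoeffding's variance formula gives
$$EU_n(q)^2=\sum_R\binom b{|R|}\binom n{|R|}^{-1}E(q^{=R})^2\le\Gamma_{b/n}(q).$$
Now apply (2.2) and Chebyshev's inequality.

(b) Consider families $w=(w_S)_{S\ne\emptyset}$ of bounded nonnegative functions $w_S(X_S)$, and put
$$W=\sum_Sw_S,\qquad M=\sum_Sr^{|S|}Ew_S.$$
For $0\le f\le H$, the infimum over $w$ of $E[f(1+M-W)]$ is $Ef$ if $f$ is $r$-spread, and is $-\infty$ otherwise. This expression is affine and continuous in each of $f$ and $w$, and $f$ ranges over a weakly compact convex set. The minimax theorem [16] allows us to exchange maximum and infimum, so
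$$p(r)=\inf_wE\big[H(1+M-W)_+\big].\tag{2.7}$$
By convexity and the symmetry of $H$, we may restrict the infimum to families of the form $w_S=w_{|S|}(X_S)$, with each $w_j$ symmetric.

For such a family, the value of $W$ on any subsample is at most
$$\sum_{j=1}^b\ \sum_{J\subset\{1,\dots,n\},\,|J|=j}w_j(X_J).$$
Since $\binom nj\le(en/b)^j\binom bj$, this sum has mean at most $Men/(br)$. Thus, outside an event of probability at most $en/(br)$, every subsample has $W\le M$. This also holds when $M=0$. In that case, or outside that event, $U_n(H)=U_n(H1\{W\le M\})$ a.s. Consequently
$$E\min\{U_n(H),t\}\le E\big[H(1+M-W)_+\big]+t\,\frac{en}{br},$$
and (2.7) completes the proof. □

*Remark 2.* If $H$ is itself $r$-spread for a fixed $r$, the proof of (a) improves (1.2) to
$$U_n(H)=p\Big(1+O_P\Big(\sqrt{\tfrac bn\ln\tfrac1p}\Big)\Big)$$
whenever $b/n\to0$ and $\ln(1/p)=o(n/b)$. On a sample space whose points all have probability at least $1/r$, every $H$ is $r$-spread. Part (b) is a version, for the mass $p(r)$, of Talagrand's duality between spread measures and fractional covers [17].

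Part (a) says nothing once $r\ell(r)b/n$ is large, as happens deep in the tail. To go further, we fill most coordinates of a subsample from one portion of the data. We then show that filling the remaining coordinates is a problem of the same kind with a smaller $\ell$.

Let $d\ge2$ be an integer. Add a new point $*$ to $\mathcal X$, and put
$$P'=d^{-1}P+(1-d^{-1})\delta_*.$$
Let $V$ be a $b\times(d-1)$ array of independent draws from $P$. For $y\in(\mathcal X\cup\{*\})^b$, let $\mathcal A_Vq(y)$ be the average of $q$ over all ways of replacing each coordinate $y_i=*$ by an entry from row $i$ of $V$. A *transversal* of an array is a choice of one entry from each row.

**Lemma 2.3.** *Let $C_1=\max(24000,2/c_0)$. Suppose that $q\in\mathcal F(r,\ell)$, $d\ge C_1r$ and $\ell'\ge C_1r\ell/d$. There is a function $q'$, depending measurably on $V$, which belongs to $\mathcal F(rd,\ell')$ relative to $P'$ for every $V$, and satisfies*
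$$\mathcal A_Vq\ge r^{-\ell'}q',\qquad E\int q'\,dP'^{\,b}\ge Eq-3e^{-\ell'/16}.$$

*Proof.* Put $\eta=e^{-\ell'/16}$ and $M=(2r)^{\ell'/4}$. Let $X,V,\mathbf S$ be independent, with $\mathbf S$ as in Lemma 2.1 for $\rho=1/d$, and write $\pi_S=P\{\mathbf S=S\}$. Let $X^S$ equal $X$ on $S$ and $*$ elsewhere. Then $Y=X^{\mathbf S}$ has law $P'^{\,b}$.

Write $u=\mathcal A_Vq$, and let $\bar u$ be its mean over $V$, so that $\bar u(X^S)=q_S(X_S)$. The variable
$$Z=\sum_S\pi_S\,u(X^S)$$
is the average of $q$ over all transversals of the $b\times d$ array $(X,V)$. By symmetry among transversals,
$$E[q(X)1\{Z<\eta\}]=E[Z1\{Z<\eta\}]\le\eta.\tag{2.8}$$

For fixed $V$, define $h$ by integrating out the missing coordinates in
$$h(Y)=u(Y)\,E\big[q(X)Z^{-1}1\{Z\ge\eta\}\mid Y,V\big].$$
Then $h\le\bar uu/\eta$. For every $\phi\ge0$,
$$\int\phi h\,dP'^{\,b}=E\Big[q(X)1\{Z\ge\eta\}\sum_S\frac{\pi_Su(X^S)}Z\,\phi(X^S)\ \Big|\ V\Big].\tag{2.9}$$
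The weights in the inner sum add up to one. Hence $E\int h\,dP'^{\,b}\ge Eq-\eta$ by (2.8).

Next fix $R_1\subset R$ and $\phi_0\ge0$. Let $\phi(y)=\phi_0(y_{R_1})$ if the non-star coordinates of $y_R$ are exactly those in $R_1$, and let $\phi(y)=0$ otherwise. The right side of (2.9) is at most
$$E[q(X)\phi_0(X_{R_1})]\le r^{|R_1|}E\phi_0\le(rd)^{|R|}\int\phi\,dP'^{\,b}.$$
Since $R_1$ and $\phi_0$ are arbitrary, $h_R\le(rd)^{|R|}$ a.s.

Now set
$$q'=h\,1\{\bar u\le M,\ u\le M^2\}.$$
As $1/\eta\le M$, we have
$$q'\le M^4\le(rd)^{\ell'},\qquad q'\le M^2u\le r^{\ell'}u.$$
Thus $q'\in\mathcal F(rd,\ell')$, and it remains to bound the mass removed. From $h\le\bar uu/\eta$,
$$E\int(h-q')\,dP'^{\,b}\le\eta^{-1}\big(M^{-s}E\bar u(Y)^{2+s}+M^{-1}Eu(Y)^2\big).\tag{2.10}$$

By (2.3), $E\bar u(Y)^{2+s}\le e^{3000r\ell/d}\le e^{\ell'/8}$. Two independent replacements of the stars of $Y$ use the same entry in row $i$ with probability
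$$\frac1d+\Big(1-\frac1d\Big)\frac1{d-1}=\frac2d.$$
So (2.1) and (2.2) give $Eu(Y)^2=\Gamma_{2/d}(q)\le e^{\ell'/8}$. Since $M\ge M^s=e^{\ell'/4}$, the right side of (2.10) is at most $2\eta$. □

**Theorem 2.4.** *For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ with the following property. If $r\ge2$, $p(r)>0$ and*
$$n\ge Crb\ln(2+\ell(r)),\tag{2.11}$$
*then*
$$P\big\{U_n(H)\ge(1-\delta)\,p(r)^{1+Crb/n}\big\}\ge1-\delta.\tag{2.12}$$

*Proof.* Write $\ell=\ell(r)$. Choose $\gamma>0$ with $e^{24\gamma}-1\le\delta^3/24$, and then $B\ge C_1$ with $440/(B\gamma)\le\delta/6$. Put $\varepsilon=36rb/(\delta n)$. If $C$ is large enough, (2.11) gives
$$\varepsilon\le\min\{\gamma,1/(8B)\}\le c_0.$$
When $\varepsilon\ell\le\gamma$, the result follows from Theorem 2.2(a). Assume from now on that $\varepsilon\ell>\gamma$.

Define
$$\varepsilon_t=\min\{2^t\varepsilon,1/(8B)\},\qquad\ell_0=\ell,\qquad\ell_{t+1}=B\varepsilon_t\ell_t.$$
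Let $J$ be the first index with $\varepsilon\ell_J\le\gamma$. Since $B\varepsilon\ell_t\le\ell_{t+1}\le\ell_t/8$,
$$1\le J\le2\ln(2+\ell),\qquad\ell_J>B\gamma.$$
Start with $r_0=r$, $P_0=P$ and $q_0=f/p(r)$, where $f$ attains (1.3). For $t<J$, introduce a new point $*_t$ and put
$$d_t=\lceil r_t/\varepsilon_t\rceil,\qquad r_{t+1}=r_td_t,\qquad P_{t+1}=d_t^{-1}P_t+(1-d_t^{-1})\delta_{*_t}.$$
Put $d_J=\lceil r_J/\varepsilon\rceil$. Take independent arrays $V^0,\dots,V^J$ with $b$ rows, the entries of $V^t$ being i.i.d. with law $P_t$. The array $V^t$ has $d_t-1$ columns for $t<J$, and $V^J$ has $d_J$ columns.

Apply Lemma 2.3 repeatedly, each time conditionally on the earlier arrays. This yields $q_t\in\mathcal F(r_t,\ell_t)$, depending on $V^0,\dots,V^{t-1}$, such that
$$\mathcal A_{V^{J-1}}\cdots\mathcal A_{V^0}q_0\ge e^{-\Lambda}q_J,\qquad\Lambda=\sum_{t<J}\ell_{t+1}\ln r_t,\tag{2.13}$$
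and
$$1-E\int q_J\,dP_J^{\,b}\le3\sum_{t=1}^Je^{-\ell_t/16}\le48\sum_{t=1}^J\frac1{\ell_t}\le\frac{55}{B\gamma}.$$

Let $Z$ and $Z_J$ be the averages of $\mathcal A_{V^{J-1}}\cdots\mathcal A_{V^0}q_0$ and of $q_J$, respectively, over the transversals of $V^J$. By (2.1) and (2.2), $EZ_J^2=E\Gamma_{1/d_J}(q_J)\le e^{24\gamma}$. Hence
$$E(Z_J-1)^2\le e^{24\gamma}-1+\frac{110}{B\gamma}\le\frac\delta{12}.$$
Together with (2.13), this gives
$$P\{Z<e^{-\Lambda}/2\}\le\delta/3.\tag{2.14}$$

We now compare $Z$ with the subsampling average. Let $N$ be the number of entries, in all the arrays, that lie in the original space $\mathcal X$. Since $P_t(\mathcal X)=r/r_t$,
$$EN\le b\sum_{t=0}^J\frac{d_tr}{r_t}\le2rb\Big(8BJ+\frac3\varepsilon\Big)\le\frac{32Bn}C+\frac{\delta n}6.$$
Thus $P\{N>n\}\le\delta/3$ for large $C$.

Given the positions and types of all the stars, these $N$ entries are i.i.d. with law $P$. Furthermore, $Z$ is a convex combination of values of $q_0$ at $b$-tuples of these entries, one from each row. Its coefficients depend only on the pattern of stars.

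We may therefore generate the pattern first, independently of the data. If $N\le n$, fill the $N$ positions by sampling without replacement from $\underline X_n$. Otherwise use new draws from $P$. The arrays then have the required law, and
$$E\big[Z1\{N\le n\}\mid\underline X_n\big]\le U_n(q_0).$$
By Markov's inequality, $Z1\{N\le n\}\le3U_n(q_0)/\delta$ with probability at least $1-\delta/3$. Combining this with (2.14) and the bound on $N$, we find that with probability at least $1-\delta$,
$$U_n(H)\ge p(r)U_n(q_0)\ge(\delta/6)\,e^{-\Lambda}p(r).\tag{2.15}$$

It remains to bound $\Lambda$. From $r_{t+1}\le2r_t^2/\varepsilon$ we get $\ln r_t\le2^t\ln(2r/\varepsilon)$. For $t\ge1$ we have $\ell_{t+1}\le2B^2\varepsilon^2\ell\,8^{1-t}$. Since $\varepsilon\ln(2r/\varepsilon)\le3\ln r$,
$$\Lambda\le B\varepsilon\ell\ln r+\tfrac{16}3B^2\varepsilon^2\ell\ln(2r/\varepsilon)\le17B^2\varepsilon\ell\ln r.$$
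Because $\varepsilon\ell>\gamma$, the term $\ln(6/\delta)$ is also at most $\varepsilon\ell\ln r$ times a constant depending on $\delta$. Finally $\ell\ln r\le\ln(1/p(r))$. So (2.15) implies (2.12) when $C$ is large enough. □

*Remark 3.* The spread lemma of Alweiss, Lovett, Wu and Zhang [1], in the form due to Frankston, Kahn, Narayanan and Park [5], says that a sufficiently dense random set contains a member of a spread family. Its analogue here is that $U_n(H)>0$ with high probability when $n\ge Crb\ln b$. Theorem 2.4 also counts the subsamples, and it replaces $\ln b$ by a factor of order at most $\ln(2+\ln(1/p(r)))$.

Working in rounds is an idea from those papers. The reweighting in (2.8)–(2.9) follows the planting argument of Mossel, Niles-Weed, Sun and Zadik [13]. Their rounds shrink the set that remains to be covered. Ours shrink $\ell$ while keeping track of mass.

*Remark 4.* For bounded $r$, the order $b/n$ in the exponent of (2.12) cannot be improved. Let $H$ indicate that no observation falls in a given set of probability $L/b\le1/2$, as in estimating an endpoint by the sample maximum. Then $H$ is 2-spread and $\ln(1/p)\asymp L$. If $N\le n-b$ of the $n$ observations fall in the set, then
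$$\ln U_n(H)=\sum_{i=0}^{b-1}\ln\Big(1-\frac N{n-i}\Big)\le b\ln\Big(1-\frac Nn\Big)-\frac{Nb(b-1)}{2n^2}.$$
When $b/n\to0$ and $Lb/n\to\infty$, this gives $\ln(U_n(H)/p)\le-(\frac12+o_P(1))Lb/n$.

The logarithm in (2.11) is also necessary. Take $r\ge2$ and $k\le b$ disjoint sets, each of probability $1/(rb)$. Let $H$ indicate that each set contains exactly one observation. Writing $(b)_k$ for the falling factorial,
$$p=(b)_k(rb)^{-k}\Big(1-\frac k{rb}\Big)^{b-k}\in\big[(e^2r)^{-k},\,r^{-k}\big].$$
If $j$ coordinates of $X_S$ lie in these sets, then
$$H_S/p\le2^{|S|-j}(rb)^j/(b)_j\le(er)^{|S|}.$$
Thus $p(er)=p$ and $\ell(er)\asymp k$. Yet if $k\to\infty$ and $n\le\frac12rb\ln k$, the coupon collector bound shows that the sample misses one of the sets with probability tending to one. In that case $U_n(H)=0$.

We can now state (1.4) in full.

**Theorem 2.5.** *Let the observations be i.i.d., let $\delta\in(0,1)$, and let $C=C(\delta)$ be as in Theorem 2.4. Put*
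$$r_-=\frac n{Cb\ln(2+b)},\qquad r_+=\frac{2en}{\delta b}.$$
*If $r_-\ge2$, then for each statistic and each $x$, with probability at least $1-2\delta$,*
$$(1-\delta)\,p(r_-)^{1+1/\ln(2+b)}\le1-\tilde K_b(x,\underline X_n)\le\frac2\delta\,p(r_+).$$

*Proof.* The lower bound is trivial if $p(r_-)=0$. Otherwise it follows from Theorem 2.4, because $\ell(r_-)\le b$. Theorem 2.2(b) gives $P\{U_n(H)>t\}\le p(r_+)/t+\delta/2$. Let $t$ decrease to $2p(r_+)/\delta$. □

## 3. CONSISTENCY IN TAIL ESTIMATION

When $b$ is a power of $n$, the factor $\ln b$ between the two scales does not affect exponents, and we obtain a characterization. In the next theorem $\mathcal X$, $P$ and $H$ may all depend on $b$, and $\ln0=-\infty$.

**Theorem 3.1.** *Let the observations be i.i.d., let $b\to\infty$, and suppose that $p=EH>0$ tends to zero. Fix $\beta_0\ge0$, and write $U^{(\beta)}$ for $U_n(H)$ with $n=\lceil b^{1+\beta}\rceil$.*

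(a) *We have $\ln U^{(\beta)}/\ln p\to1$ in probability for every $\beta>\beta_0$ if and only if*
$$\ln p(b^\beta)/\ln p\to1\quad\text{for every }\beta>\beta_0.$$

(b) *Suppose also that $\ln(1/p)=b^{o(1)}$. Then $U^{(\beta)}/p\to1$ in probability for every $\beta>\beta_0$ if and only if*
$$p(b^\beta)/p\to1\quad\text{for every }\beta>\beta_0.$$

*Proof.* Fix $\beta>\beta'>\beta_0$.

For sufficiency, consider $U^{(\beta)}$ and take $r=b^{\beta'}$. Then (2.11) holds eventually and $rb/n\to0$. In case (a), Theorem 2.4 gives $U^{(\beta)}\ge p^{1+o_P(1)}$, while Markov's inequality gives $U^{(\beta)}=O_P(p)$. In case (b) we have $r\ell(r)b/n\to0$, so Theorem 2.2(a) gives $U^{(\beta)}\ge(1-o_P(1))p$. As $EU^{(\beta)}=p$,
$$E|U^{(\beta)}/p-1|=2E(1-U^{(\beta)}/p)_+\to0.$$

For necessity, apply Theorem 2.2(b) to $U^{(\beta')}$ with $r=b^\beta$, so that $n/(br)\to0$. In case (a), take $t=p^{1+\eta}$ for any fixed $\eta>0$. In case (b), take $t=p$. In both cases $E\min\{U^{(\beta')}/t,1\}\to1$, and hence $p(r)\ge(1-o(1))t$. Since $p(r)\le p$, both conclusions follow. □

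For deeper tails than those in (b), Theorem 2.2(a) still gives a sufficient condition for relative consistency, but we do not have a characterization.

The next result removes the need to compute $p(r)$. For a measurable $A\subset\mathcal X^b$, let $A^k$ be any measurable set containing all points that differ from some point of $A$ in at most $k$ coordinates.

**Theorem 3.2.** *Let the observations be i.i.d., let $p=P^b(A)$, and let $k\ge0$ be an integer.*

(a) *Let $C=C(\delta)$ be as in Theorem 2.4. If $r\ge2$, $p>r^{-k-1}$ and $n\ge Crb\ln(3+k)$, then*
$$P\big\{U_n(1_{A^k})\ge(1-\delta)\,p^{1+Crb/n}\big\}\ge1-\delta.$$

(b) *Let $k$ be fixed, and let $A$, $P$ and $b$ vary with $n$ so that $p\,(n/b)^{k+1}\to\infty$. Then*
$$U_n(1_{A^k})\ge(1-o_P(1))\,p.$$

*Proof.* We use the maximal restriction argument familiar from [1]. Put $f=1_A$. Choose a set $S$ of largest cardinality for which some $x_S$ satisfies $f_S(x_S)\ge r^{|S|}p$. The empty set qualifies, and $|S|\le k$ because $f\le1$ and $p>r^{-k-1}$.

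Define $g(y)=f(x_S,y_{S^c})$. Then $g\le1_{A^k}$ and $Eg\ge r^{|S|}p$. If $R\subset S$, then $g_R=Eg$. Otherwise maximality gives
$$g_R<r^{|S\cup R|}p\le r^{|R|}Eg.$$
Thus $g$ is $r$-spread, and so is its symmetrization. For the symmetrization $H$ of $1_{A^k}$, we conclude that $p(r)\ge P^b(A)$ and $\ell(r)<k+1$.

Part (a) now follows from Theorem 2.4. For (b), take $r=2p^{-1/(k+1)}$. Then $rb/n\to0$, and Theorem 2.2(a) applies. □

*Remark 5.* Part (a) gives a distribution-free upper confidence bound for $P^b(A)$. If $r\ge2$ and $n\ge Crb\ln(3+k)$, then with probability at least $1-\delta$,
$$P^b(A)\le\max\Big\{r^{-k-1},\ \big(U_n(1_{A^k})/(1-\delta)\big)^{1/(1+Crb/n)}\Big\}.$$

For $k=0$, the range in (b) is that of (1.2), and each observation that may be changed gains another factor $b/n$. This range is sharp. Let $A$ be the event that at least $k+1$ observations fall in a set of probability $1/n$, and let $A^k$ be the event that at least one does. If $b\to\infty$ and $b/n\to0$, then $p\sim(b/n)^{k+1}/(k+1)!$, but $U_n(1_{A^k})=0$ with probability tending to $1/e$.

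We return to the estimator (1.1). The limit law assumed in [14] is replaced by its moderate deviation counterpart. Let $x_n>0$ and $v_n\to\infty$. Assume that, for all $t$ near 1,
$$v_n^{-1}\ln\big(1-K_b(tx_n,P)\big)\to-I(t),\tag{3.1}$$
where $I$ is finite, positive and continuous. Assume also that
$$v_n^{-1}\ln\big(1-K_n(x_n,P)\big)\to-I(1),\qquad\tau_b(T_n-\theta)=o_P(x_n).\tag{3.2}$$
Let $\omega_b(k)$ be the supremum of the change in $\tau_bT_b$ caused by changing at most $k$ of its arguments.

**Corollary 3.3.** *Let the observations be i.i.d., and assume (3.1) and (3.2). Suppose that $n/(b\ln v_n)\to\infty$, and that $\omega_b(k_n)=o(x_n)$ whenever $k_n=o(v_n)$. Then*
$$\frac{\ln\big(1-K_b(x_n,\underline X_n)\big)}{\ln\big(1-K_n(x_n,P)\big)}\to1\quad\text{in probability}.\tag{3.3}$$

*Proof.* Put $A(t)=\{\tau_b(T_b-\theta)>tx_n\}$ and fix a small $\eta>0$. By (3.2), with probability tending to one,
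$$U_n(1_{A(1+\eta)})\le1-K_b(x_n,\underline X_n)\le U_n(1_{A(1-\eta)}).$$
By Markov's inequality, the right side is at most $\exp\{-v_n(I(1-\eta)-o_P(1))\}$.

Choose $r\to\infty$ with $rb\ln v_n=o(n)$. Put $p=P^b(A(1+2\eta))$ and $k=\lfloor\ln(1/p)/\ln r\rfloor$. Then $k=o(v_n)$, so for large $n$ we may take $A(1+\eta)$ as the enlargement of $A(1+2\eta)$ in Theorem 3.2(a). The left side is therefore at least $\exp\{-v_n(I(1+2\eta)+o_P(1))\}$. Let $\eta\to0$ and use (3.2). □

Consider finally a stationary $m$-dependent sequence with $m$ fixed, as in [3]. There are at most $n$ consecutive stretches of length $b$, so their empirical tail is either zero or at least $1/n$. We assemble subsamples from shorter blocks instead.

For a block length $h$, take $n'=\lfloor n/(h+m)\rfloor$ blocks of length $h$, separated by gaps of length $m$. Put $b'=\lceil b/h\rceil$. For each ordered choice of $b'$ distinct blocks, concatenate them and compute $T_b$ from the first $b$ values. Let $K_b^*(x,\underline X_n)$ be the resulting empirical distribution of $\tau_b(T_b-T_n)$.

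**Corollary 3.4.** *Let the observations be stationary and $m$-dependent. Let $b=\lfloor n^\zeta\rfloor$ with $0<\zeta<1$, let $\tau_b=\sqrt b$, and suppose that $\omega_b(1)=O(b^{-1/2})$. Let $x_n\to\infty$ with $x_n=o(\sqrt b)$, and assume (3.1) and (3.2) with $v_n=x_n^2$. If $h=\lceil\sqrt{b\ln n}/x_n\rceil$, then (3.3) holds with $K_b^*$ in place of $K_b$.*

*Proof.* The $n'$ blocks are i.i.d., $h\to\infty$, and $n'/b'\asymp n/b$.

Split a sequence of length $b$ into successive groups of $h$ entries, and replace the last $m$ positions of each group by a fixed point of $\mathcal X$. By $m$-dependence, the result has the same law whether we start from $(X_1,\dots,X_b)$ or from a concatenation of independent blocks. The replacement changes $\tau_bT_b$ by at most
$$mb'\omega_b(1)=O(x_n/\sqrt{\ln n})=o(x_n).$$
By the continuity of $I$, (3.1) also holds for the concatenated sequence.

Now repeat the proof of Corollary 3.3, with blocks as observations and $r=n^{(1-\zeta)/2}$. Here $k=O(x_n^2/\ln n)$, and $rb'\ln(3+k)=o(n')$. Changing $k$ blocks changes $\tau_bT_b$ by at most
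$$kh\,\omega_b(1)=O(x_n/\sqrt{\ln n})=o(x_n),$$
which is all that the proof requires. □

We close with two examples, both with $b=\lfloor n^\zeta\rfloor$, $0<\zeta<1$, and $x_n=n^\beta$.

For the mean of a bounded $m$-dependent sequence with long-run variance one, the moderate deviation principle [4] gives (3.1) and (3.2) with $v_n=x_n^2$ and $I(t)=t^2/2$, for every $0<\beta<\zeta/2$. Corollary 3.4 applies throughout this range. In the same range, a union bound shows that the tail estimate from consecutive stretches is zero with probability tending to one.

For a statistic that is not asymptotically normal, let $L_n$ be the length of the longest increasing subsequence of an i.i.d. sample from a continuous distribution. Take $T_n=L_n/\sqrt n$, $\theta=2$ and $\tau_n=n^{1/3}$. The root has a Tracy–Widom limit [2]. By [12], for $t>0$ and $0<a<1/3$,
$$\ln\big(1-K_n(tn^a,P)\big)\sim-\tfrac43(tn^a)^{3/2}.$$
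So (3.1) and (3.2) hold with $v_n=x_n^{3/2}$ and $I(t)=\frac43t^{3/2}$ when $0<\beta<\zeta/3$. Since $\omega_b(k)\le kb^{-1/6}$, Corollary 3.3 gives (3.3) for every such $\beta$.
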